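\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Sig}{\widehat\Sigma}
\newcommand{\Om}{\overline\Omega}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle_M}
\newcommand{\nm}[1]{\|#1\|_M}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Majorized Semi-proximal Alternating Coordinate Method:\\
Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

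\begin{document}
\maketitle

\begin{abstract}
Dai, Wang and Zhang stated a global convergence theorem and a linear rate
for their method mspACM for nonsmooth convex-concave minimax problems.
Both statements are false, so neither can be proved at full strength: the
method can diverge on $\min_x\max_y xy$ with all hypotheses satisfied. We
give one short proof of two corrected statements. The first keeps the
hypotheses and the full conclusions, and moves the centre of one quadratic
term, which turns the method into the classical proximal extragradient
method. The second keeps the method. It takes the majorizing operator
$\Sig$ proportional to the proximal operator $\Theta$ and assumes
$\Theta\succ\sigma(\sqrt2\,\Sig+\eta_0I)$, where $\sigma$ is the step size
and $\eta_0$ the Lipschitz constant. Both coefficients are sharp, and
proportionality cannot be dropped however small $\sigma$ is.

\medskip\noindent
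\textbf{Key words}: minimax optimization, extragradient method,
counterexample, global convergence, metric subregularity.

\medskip\noindent
\textbf{AMS subject classification}: 90C30, 90C47
\end{abstract}

\section{Problem setting}

Throughout, $\mathcal X$ and $\mathcal Y$ are Euclidean spaces, $f$ and $g$
are closed proper convex functions on them, and
$K:\mathcal X\times\mathcal Y\to\mathbb R$ is a convex-concave function of
class $C^1$. The problem is
\begin{equation}\label{prob}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x)+K(x,y)-g(y),
\end{equation}
and $\Om$ denotes its set of saddle points. For $z=(x,y)$ put
\[
\psi(z)=f(x)+g(y),\qquad F_0(z)=\big({\rm D}_xK(z),\,-{\rm D}_yK(z)\big).
\]

The majorized semi-proximal alternating coordinate method (mspACM) of Dai,
Wang and Zhang \cite{DWZ} uses a step size $\sigma>0$ and two self-adjoint
positive semidefinite block operators, $\Sig=\diag(\Sig_f,\Sig_g)$ and
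$\Theta=\diag(\mathcal S,\mathcal T)$. From $z^0\in\dom\psi$ it computes
\begin{align}
z^{k+1/2}&=\argmin_z\Big\{\sigma\Big[\psi(z)+\langle F_0(z^k),z\rangle
 +\tfrac12\|z-z^k\|_{\Sig}^2\Big]+\tfrac12\|z-z^k\|_\Theta^2\Big\},
 \label{step1}\\
z^{k+1}&=\argmin_z\Big\{\sigma\Big[\psi(z)+\langle F_0(z^{k+1/2}),z\rangle
 +\tfrac12\|z-z^{k+1/2}\|_{\Sig}^2\Big]+\tfrac12\|z-z^k\|_\Theta^2\Big\}.
 \label{step2}
\end{align}
The main theorem of \cite{DWZ}, Theorem 3.1 there, has the following
hypotheses: $\Om\neq\emptyset$; ${\rm D}K$ is $\eta_0$-Lipschitz; $\Sig_f$
and $\Sig_g$ give quadratic upper models of $K(\cdot,y)$ and $-K(x,\cdot)$;
and, with $\widehat\eta_0=\|\Sig\|+\eta_0$,
\begin{equation}\label{old}
\sigma<\min\Big\{\frac{\lambda_{\min}(\Sig+\Theta)}{\sqrt2\,\widehat\eta_0},
\frac12\Big\},\qquad
\Theta\succ(\widehat\eta_0+2)\sigma I,\qquad
\Sig\succ\frac{6\eta_0\sigma}{1-2\sigma}I.
\end{equation}
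It asserts that $z^k$ converges to a saddle point, monotonically in some
norm. Theorem 4.1 there adds a linear rate under metric subregularity
(Assumption \ref{ass:sub} below). The next example refutes both.

\begin{example}\label{ex}
Let $\mathcal X=\mathcal Y=\mathbb R$, $f=g=0$, $K(x,y)=\eta_0xy$,
$\Sig=aI$ and $\Theta=\theta I$. Then $\Om=\{0\}$, and the upper models are
valid because $K$ is linear in each variable. Identify $z$ with $x+iy$, so
that $F_0(z)=-i\eta_0z$. Metric subregularity holds since
$|F_0(z)|=\eta_0|z|$. With $t=\sigma a/(\theta+\sigma a)$ and
$\ell=\sigma\eta_0/(\theta+\sigma a)$, the iteration is
\[
z^{k+1/2}=(1+i\ell)z^k,\qquad
z^{k+1}=(1-t)z^k+(t+i\ell)z^{k+1/2}=\big(1-\ell^2+i(1+t)\ell\big)z^k.
\]
Therefore
\begin{equation}\label{growth}
|z^{k+1}|^2=\Big(1+\ell^2\big[(1+t)^2+\ell^2-2\big]\Big)|z^k|^2.
\end{equation}
Now choose
\[
\eta_0=1,\qquad \sigma=\tfrac14,\qquad a=12,\qquad \theta=4.
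\]
The conditions \eqref{old} read
$\frac14<\min\{\frac{16}{13\sqrt2},\frac12\}$, $4>\frac{15}4$ and $12>3$,
and all three hold. But $t=\frac37$ and $(1+t)^2=\frac{100}{49}>2$. Hence
$|z^k|\to\infty$ for every $z^0\ne0$.
\end{example}

The proof in \cite{DWZ} breaks at its inequalities (3.10) and (3.11). They
use $\Sig+\Theta$ as the strong convexity modulus of the subproblems,
whereas the modulus is $\sigma\Sig+\Theta$. All our statements about that
work concern the arXiv text. We have not compared it with the later journal
article \cite{DWZ2}.

Since the theorem cannot be proved as stated, we prove two corrections of
it. One concerns mspACM itself. The other concerns the \emph{recentred
method}, in which the term $\|z-z^{k+1/2}\|^2_{\Sig}$ of \eqref{step2} is
replaced by $\|z-z^k\|^2_{\Sig}$.

The recentred method is the extragradient method of Korpelevich \cite{Kor},
in proximal form and in a weighted norm, and its convergence is known.
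Tseng \cite{Tseng} derived linear rates for extragradient iterations from
an error bound, and Section 4 follows that pattern, as does \cite{DWZ}.
Monteiro and Svaiter \cite{MS} treated a general convex term $\psi$.
Tran-Dinh and Nguyen-Trung \cite{TN} and Upadhyaya {\it et al.} \cite{ULG}
based their analyses on a cycle of three subgradient inequalities. Our Lemma
\ref{lem} is that argument, and for the recentred method our proof reduces
to the standard one. Adding a previous displacement to the squared distance
goes back to Popov \cite{Popov}. Computations like \eqref{growth} are
familiar from extragradient methods with two step sizes; see Mishchenko
{\it et al.} \cite{Mish}.

To our knowledge, the counterexamples and the sharp condition for mspACM
itself are new. The additional step in the proof is to apply the three-point
argument to the first subproblem as well as the second, using a subgradient
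left over from the preceding iteration. No result of \cite{DWZ} is used.

Section 2 contains the lemma. Section 3 proves global convergence for both
corrections at once, and Section 4 gives the linear rate. Section 5 shows
why restrictions on mspACM are needed, and Section 6 lists what remains open.

\section{Preliminary}

We use the following standard facts of convex analysis \cite{Roc}. The map
$F_0$ is monotone. The subdifferential $\partial\psi$ is monotone and has a
closed graph. The proximal map ${\bf P}_\psi=(I+\partial\psi)^{-1}$ is
nonexpansive. Finally, $z\in\Om$ if and only if
$0\in F_0(z)+\partial\psi(z)$; in particular, $\Om$ is closed.

Suppose that $M=\Theta+\sigma\Sig$ is positive definite. Write
$\ip uv=\langle Mu,v\rangle$ and
\[
F=\sigma M^{-1}F_0,\qquad A=\sigma M^{-1}\partial\psi,\qquad h=\sigma\psi.
\]
In this inner product $F$ is monotone and $A$ is the subdifferential of $h$.
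The zeros of $F+A$ form $\Om$.

\begin{lemma}\label{lem}
If $z^*\in\Om$, $r\in F(p)+A(p)$ and $v\in F(p)+A(q)$, then
\[
\ip v{q-z^*}\ge-\ip r{p-q}.
\]
\end{lemma}

\begin{proof}
The subgradient inequalities at $q$, $p$ and $z^*$ give
\begin{align*}
\ip{v-F(p)}{q-z^*}&\ge h(q)-h(z^*),\\
\ip{r-F(p)}{p-q}&\ge h(p)-h(q),\\
\ip{-F(z^*)}{z^*-p}&\ge h(z^*)-h(p).
\end{align*}
Their sum is $\ip v{q-z^*}+\ip r{p-q}\ge\ip{F(p)-F(z^*)}{p-z^*}$, and the
right side is nonnegative.
\end{proof}

\section{The algorithms and global convergence}

\begin{assumption}\label{ass:data}
The set $\Om$ is nonempty, and ${\rm D}K$ is $\eta_0$-Lipschitz on
$\dom\psi$.
\end{assumption}

\begin{assumption}\label{ass:par}
One of the following holds.
\begin{itemize}
\item[\rm(a)] The iterates come from the recentred method, and
$\Theta+\sigma\Sig\succ\sigma\eta_0I$.
\item[\rm(b)] The iterates come from mspACM, $\Sig=\alpha\Theta$ for some
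$\alpha\ge0$, and
\begin{equation}\label{new}
\Theta\succ\sigma\big(\sqrt2\,\Sig+\eta_0I\big).
\end{equation}
\end{itemize}
\end{assumption}

In both cases $M\succ0$, so each subproblem has a unique solution, which
lies in $\dom\psi$. Put
\[
t=\begin{cases}0&\text{in case (a)},\\
\sigma\alpha/(1+\sigma\alpha)&\text{in case (b)},\end{cases}
\qquad \ell=\frac{\sigma\eta_0}{\lambda_{\min}(M)},\qquad
\gamma=1+\sqrt2\,\ell.
\]
Then $F$ is $\ell$-Lipschitz on $\dom\psi$ in the norm $\nm\cdot$. In case
(b) we have $\sigma\Sig=tM$ and $\Theta=(1-t)M$. So in either case the
operator inequality in Assumption \ref{ass:par} says that
$1-t>\sqrt2\,t+\ell$. It follows that $t^2+\ell^2<1$ and
\begin{equation}\label{delta}
\delta:=1-t^2-\ell^2-2t\gamma=(1-t)^2-(\sqrt2\,t+\ell)^2>0.
\end{equation}

Let $d^k=z^k-z^{k+1/2}$. Within one iteration we write $z,w,z^+$ for
$z^k,z^{k+1/2},z^{k+1}$, and
\[
d=z-w,\qquad e=w-z^+,\qquad c=td+F(w)-F(z).
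\]
In both cases the optimality conditions of the two subproblems are
\begin{equation}\label{opt}
d\in F(z)+A(w),\qquad (1-t)d+e\in F(w)+A(z^+).
\end{equation}
Monotonicity gives $\ip d{F(w)-F(z)}\le0$, so
\begin{equation}\label{c}
\nm c^2\le(t^2+\ell^2)\nm d^2.
\end{equation}

We first bound the residual at the new iterate.

\begin{proposition}\label{prop:res}
Under Assumptions \ref{ass:data} and \ref{ass:par}, for every $k\ge0$ there
is $r^{k+1}\in F(z^{k+1})+A(z^{k+1})$ with $\nm{r^{k+1}}\le\gamma\nm{d^k}$.
\end{proposition}

\begin{proof}
By \eqref{opt}, the vector $r^{k+1}=(1-t)d+e+F(z^+)-F(w)$ lies in
$F(z^+)+A(z^+)$. Monotonicity of $A$, applied to \eqref{opt}, gives
$\ip{c-e}e\ge0$, hence $\nm e\le\nm c$. Since $\ip e{F(z^+)-F(w)}\le0$,
\[
\nm{e+F(z^+)-F(w)}^2\le(1+\ell^2)\nm e^2
\le(1+\ell^2)(t^2+\ell^2)\nm d^2\le(t^2+2\ell^2)\nm d^2.
\]
Thus $\nm{r^{k+1}}\le(1-t)\nm d+(t+\sqrt2\,\ell)\nm d=\gamma\nm d$.
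\end{proof}

For $z^*\in\Om$ and $k\ge1$ define
\[
V_k(z^*)=\nm{z^k-z^*}^2+t\gamma\nm{d^{k-1}}^2.
\]
When $t=0$ the last term is absent, and we also allow $k=0$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:data} and \ref{ass:par}, the sequence $\{z^k\}$
converges to a point $\bar z\in\Om$, and
\begin{equation}\label{descent}
V_{k+1}(z^*)\le V_k(z^*)-\delta\nm{d^k}^2\qquad\text{for every }z^*\in\Om.
\end{equation}
In particular, in case {\rm(a)} the convergence is monotone in the norm
$\nm\cdot$.
\end{theorem}

\begin{proof}
By \eqref{opt}, $d+F(w)-F(z)\in F(w)+A(w)$. Apply Lemma \ref{lem} with
$(p,q)=(w,z^+)$ and then with $(p,q)=(z,w)$:
\begin{align*}
\ip{(1-t)d+e}{z^+-z^*}&\ge-\ip{d+F(w)-F(z)}e,\\
\ip d{w-z^*}&\ge-\ip{r^k}d.
\end{align*}
Add $t$ times the second inequality to the first. (If $t=0$ the second is
not needed, so $k=0$ is covered.) Since $w=z^++e$, we get
\[
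\ip{d+e}{z^+-z^*}\ge-\ip{d+c}e-t\ip{r^k}d.
\]
Using $z-z^+=d+e$ and then \eqref{c},
\begin{align}
\nm{z-z^*}^2-\nm{z^+-z^*}^2
&=\nm{d+e}^2+2\ip{d+e}{z^+-z^*}\notag\\
&\ge\nm d^2+\nm{e-c}^2-\nm c^2-2t\ip{r^k}d\notag\\
&\ge(1-t^2-\ell^2)\nm d^2-2t\ip{r^k}d.\label{key}
\end{align}
Proposition \ref{prop:res} gives
$2\ip{r^k}d\le\gamma\big(\nm{d^{k-1}}^2+\nm{d^k}^2\big)$. With
\eqref{delta}, this proves \eqref{descent}.

By \eqref{descent}, $\{z^k\}$ is bounded and $d^k\to0$, so $r^k\to0$ as
well. Let $\bar z$ be a cluster point. We have $r^k-F(z^k)\in A(z^k)$, where
$F$ is continuous and $A$ has a closed graph. Hence $\bar z\in\Om$. The
sequence $V_k(\bar z)$ is then nonincreasing and has a subsequence tending
to $0$. So it tends to $0$, and $z^k\to\bar z$.
\end{proof}

\begin{remark}
The theorem compares with \cite[Theorem 3.1]{DWZ} as follows.
\begin{itemize}
\item[a)] The middle condition of \eqref{old} alone implies the inequality
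in case (a). So the recentred method has the full original conclusion under
the original hypotheses. The upper models are not needed, and $\Theta$ may
be singular.
\item[b)] In case (b), \eqref{old} implies \eqref{new} whenever
$\|\Sig\|\le2+2\sqrt2$.
\item[c)] If $t>0$, we obtain monotone convergence in a norm for the pair
$(z^k,d^{k-1})$. This is weaker than monotonicity for $z^k$ alone. If
$f=g=0$, we may take $r^k=F(z^k)=d^k$ for all $k\ge0$, and \eqref{key}
shows that $\nm{z^k-z^*}$ itself is nonincreasing.
\end{itemize}
\end{remark}

\section{The rate of convergence}

Let $R(z)=z-{\bf P}_\psi(z-F_0(z))$. In \cite{DWZ} the following condition
is imposed at every saddle point. We need it only at the limit $\bar z$.

\begin{assumption}\label{ass:sub}
There is $\kappa_0>0$ such that $\dist(z,\Om)\le\kappa_0\|R(z)\|$ for all
$z$ near $\bar z$.
\end{assumption}

Put $W_k=\min_{z^*\in\Om}V_k(z^*)=\dist_M(z^k,\Om)^2+t\gamma\nm{d^{k-1}}^2$,
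where $\dist_M$ is the distance in the norm $\nm\cdot$.

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{ass:data}, \ref{ass:par} and \ref{ass:sub}, there is
$\rho\in(0,1)$ such that, for all large $k$,
\[
W_{k+1}\le\rho W_k,\qquad V_{k+1}(\bar z)\le\rho V_k(\bar z).
\]
Hence $\|z^k-\bar z\|=O(\rho^{k/2})$. In case {\rm(a)}, both
$\dist_M(z^k,\Om)$ and $\nm{z^k-\bar z}$ tend to zero Q-linearly.
\end{theorem}

\begin{proof}
If $v\in F_0(z)+\partial\psi(z)$, then $z={\bf P}_\psi(z+v-F_0(z))$, so
$\|R(z)\|\le\|v\|$. Use this at $z^{k+1}$ with $v=\sigma^{-1}Mr^{k+1}$, and
put $\kappa=\kappa_0\lambda_{\max}(M)/\sigma$. For large $k$ we get
$\dist_M(z^{k+1},\Om)\le\kappa\nm{r^{k+1}}$. By Proposition \ref{prop:res},
\[
W_{k+1}\le C\nm{d^k}^2,\qquad C=\kappa^2\gamma^2+t\gamma.
\]
Let $z^*$ attain the minimum in $W_{k+1}$. By \eqref{descent},
$\nm{\bar z-z^*}^2=\lim_jV_j(z^*)\le W_{k+1}$. Therefore
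\[
V_{k+1}(\bar z)\le2V_{k+1}(z^*)+2\nm{\bar z-z^*}^2\le4W_{k+1}.
\]
So each of $U_k=W_k$ and $U_k=V_k(\bar z)$ satisfies
$U_{k+1}\le4C\nm{d^k}^2$. By \eqref{descent}, each also satisfies
$\delta\nm{d^k}^2\le U_k-U_{k+1}$. The claim follows with
$\rho=4C/(4C+\delta)$.
\end{proof}

\section{Further counterexamples}

\subsection{Sharpness for proportional operators}

Return to Example \ref{ex}. If $\theta\le\sqrt2\,\sigma a$, then
$1+t\ge\sqrt2$, and \eqref{growth} gives divergence for every $\eta_0>0$.
If $a=0$ and $\theta\le\sigma\eta_0$, then $\ell\ge1$ and $|z^k|$ never
decreases. Thus neither the coefficient $\sqrt2$ of $\Sig$ nor the
coefficient $1$ of $\eta_0$ in \eqref{new} can be lowered.

For $t>0$, a step can increase the $M$-distance to a saddle point. Take
$K=xy$, $f(x)=|x|$, $g=0$ and $M=I$, so that $0\in\Om$. Starting from
$z^0=(\varepsilon,\frac12)$ with small $\varepsilon>0$, mspACM gives
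$z^{1/2}=(0,\frac12+\sigma\varepsilon)$ and
$z^1=(0,\frac12+t\sigma\varepsilon)$. Hence $\|z^1\|>\|z^0\|$ once
$\varepsilon<t\sigma$.

\subsection{Divergence for non-proportional operators}

For general operators, no bound on $\sigma$ in terms of $\eta_0$, $\Theta$
and $\Sig$ can ensure convergence.

\begin{proposition}\label{prop:div}
Let $\dim\mathcal X=\dim\mathcal Y\ge2$ and $\Theta\succ0$. Suppose that
$\Sig_f$ is not a multiple of $\mathcal S$ and that $\Sig_g$ is not a
multiple of $\mathcal T$. Let $f=g=0$. For all $\sigma,\eta_0>0$ there is a
bilinear $K$, with $\eta_0$-Lipschitz derivative and $\Om=\{0\}$, on which
mspACM is unbounded for some $z^0$.
\end{proposition}

\begin{proof}
Work in $M$-orthonormal bases of $\mathcal X$ and $\mathcal Y$. The matrix
$D=I+\sigma M^{-1}\Sig$ is then symmetric positive definite. By hypothesis,
$D^{-1}=\diag(P,Q)$ with neither $P$ nor $Q$ a multiple of the identity.
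Choose the bases so that $P$ is diagonal, $P_{11}\neq P_{22}$ and
$Q_{21}\ne0$. Let $B=I+\beta e_1e_2^T$, where $e_1,e_2$ are the first two
coordinate vectors. Then
\[
\tr(B^{-1}PBQ)=\tr(PQ)+\beta(P_{11}-P_{22})Q_{21}.
\]
Fix $\beta$ so that this number is negative.

In these coordinates take $K=\varepsilon\sigma^{-1}x^TBy$ with small
$\varepsilon>0$. Then ${\rm D}K$ is $\eta_0$-Lipschitz, $\Om=\{0\}$, and
\[
F=\varepsilon J,\qquad J=\begin{pmatrix}0&B\\-B^T&0\end{pmatrix}.
\]
The steps \eqref{step1} and \eqref{step2} become $d^k=Fz^k$ and
$z^k-z^{k+1}=(D-I)d^k+F(z^k-d^k)$. That is,
\[
z^{k+1}=(I-G)z^k,\qquad G=(D-\varepsilon J)\,\varepsilon J.
\]
As $\varepsilon\to0$,
\[
G^{-1}=\varepsilon^{-1}J^{-1}D^{-1}+J^{-1}D^{-1}JD^{-1}+O(\varepsilon).
\]
The first term has zero diagonal blocks. The second equals
$\diag(B^{-T}QB^TP,\,B^{-1}PBQ)$. So for small $\varepsilon$,
\[
\tr G^{-1}=2\tr(B^{-1}PBQ)+O(\varepsilon)<0.
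\]
Hence $G^{-1}$, and therefore $G$, has an eigenvalue with negative real
part. The spectral radius of $I-G$ then exceeds $1$.
\end{proof}

For instance, let $\Theta=I$, $\Sig_f=\Sig_g=\diag(1,2)$ and $\eta_0=1$.
Every $\sigma\in(0,\frac18)$ satisfies both \eqref{old} and \eqref{new},
and for each such $\sigma$ mspACM diverges on some bilinear problem.

\section{Some concluding remarks}

The convergence theorems of \cite{DWZ} fail because the two quadratic terms
in \eqref{step2} have different centres. With a common centre, their
conclusions hold under weaker hypotheses. With the original centres, global
convergence and the linear rate hold for proportional operators under the
sharp condition \eqref{new}.

Two questions about mspACM are not settled here. Theorem \ref{thm:main} and
Proposition \ref{prop:div} leave some operators unclassified, for example
when only one block is proportional, or when the two blocks have different
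ratios. Also, for $t>0$ and general $f,g$, we do not know whether $z^k$
alone converges monotonically in a suitably chosen norm.

\begin{thebibliography}{99}

\bibitem{DWZ} Y.-H. Dai, J. Wang and L. Zhang, Majorized semi-proximal
alternating coordinate method for nonsmooth convex-concave minimax
optimization, arXiv:2012.11502, 2020.

\bibitem{DWZ2} Y.-H. Dai, J. Wang and L. Zhang, Semi-proximal point method
for nonsmooth convex-concave minimax optimization, {\it J. Comput. Math.}
42 (2024), 617--637.

\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding
saddle points and other problems, {\it Ekonom. i Mat. Metody} 12 (1976),
747--756.

\bibitem{Mish} K. Mishchenko, D. Kovalev, E. Shulgin, P. Richt\'arik and
Y. Malitsky, Revisiting stochastic extragradient, arXiv:1905.11373, 2019.

\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter, Complexity of variants of
Tseng's modified F-B splitting and Korpelevich's methods for
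hemivariational inequalities with applications to saddle-point and convex
optimization problems, {\it SIAM J. Optim.} 21 (2011), 1688--1720.

\bibitem{Popov} L. D. Popov, A modification of the Arrow--Hurwicz method
for search of saddle points, {\it Math. Notes} 28 (1980), 845--848.

\bibitem{Roc} R. T. Rockafellar, {\it Convex Analysis}, Princeton
University Press, 1970.

\bibitem{TN} Q. Tran-Dinh and N. Nguyen-Trung, Revisiting
extragradient-type methods, Part 1: Generalizations and sublinear
convergence rates, arXiv:2409.16859, 2024.

\bibitem{Tseng} P. Tseng, On linear convergence of iterative methods for
the variational inequality problem, {\it J. Comput. Appl. Math.} 60 (1995),
237--252.

\bibitem{ULG} M. Upadhyaya, P. Latafat and P. Giselsson, A Lyapunov
analysis of Korpelevich's extragradient method with fast and flexible
extensions, arXiv:2502.00119, 2025.

\end{thebibliography}
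\end{document}
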